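# Adaptive Bayesian estimation of a spectral density: a short proof by determinants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rousseau and Kruijer [8] showed that, under sieve priors on the FEXP-model, the posterior of a Gaussian log-spectral density of Sobolev-regularity $\beta>\frac12$ concentrates in $L_2$ at rate $(n/\log n)^{-\beta/(2\beta+1)}$. The rate is adaptive when the sieve is random, and its constant does not involve the radius of the support of the prior. We give a short, self-contained proof, based on one elementary bound for Toeplitz determinants. It yields an explicit constant and an exponentially small posterior tail.

*Keywords:* posterior concentration, adaptation, long memory, FEXP-model, Toeplitz determinants

## 1. Introduction

Suppose that $X=(X_1,\dots,X_n)$ is observed from a centred stationary Gaussian process with spectral density $f_o=f_{d_o,\theta_o}$, where

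$$
f_{d,\theta}(\lambda)=|1-e^{i\lambda}|^{-2d}e^{w_\theta(\lambda)},\qquad w_\theta(\lambda)=\sum_{j\ge0}\theta_j\cos(j\lambda),\qquad \lambda\in[-\pi,\pi].
$$

Here $|d_o|<\frac12$, and $\theta_o$ belongs to the Sobolev ball $\Theta(\beta,L_o)=\{\theta:\sum_{j\geq 0}\theta_j^2(1+j)^{2\beta}\le L_o\}$. The FEXP-model of order $k$ consists of the $f_{d,\theta}$ with $\theta_j=0$ for $j>k$. Write $p_f$ for the density of $X$ under $f$. A prior $\pi$ on $(d,k,\theta)$ gives the posterior

$$
\pi(W|X)=\frac{\int_W p_f(X)\,d\pi(f)}{\int p_f(X)\,d\pi(f)},
$$

whose concentration is measured by the loss

$$
l(f,g)=\frac1{2\pi}\int_{-\pi}^{\pi}(\log f-\log g)^2\,d\lambda .
$$

For known $\beta$, Rousseau, Chopin and Liseo [7] (RCL below) obtained the minimax rate up to a logarithm. Rousseau and Kruijer [8] (RK below) lowered the logarithmic factor and proved adaptation to $\beta$. They also showed that the constant is free of the radius $L$ of the Sobolev ball carrying the prior, a fact needed in Kruijer and Rousseau [5]. Their proof starts from the consistency theorem of RCL. It obtains a rate for a symmetrized Kullback–Leibler divergence, transfers it to $l$, and removes $L$ from the constant in a second pass. It relies on approximations to traces of products of Toeplitz matrices and their inverses, taken from RCL and from the supplement to [5].

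We prove the theorem of RK without preliminary consistency, without these approximations, and in one pass. We use only the two integrals $\int\sqrt{p_fp_g}$ and $\int p_f^2/p_g$. Each is a ratio of Toeplitz determinants, and the symbol that mixes $f$ and $g$ occurs only in the denominator. There a lower bound suffices, and Jensen's inequality provides it. An upper bound is needed only for the determinant of a single FEXP density.

Several ingredients are known. The lower bound on the determinant is Szegő's (see [3]). The logarithmic size of the remainder is familiar from Fisher–Hartwig asymptotics; Song [9] uses it to compare fractional noise with white noise. The trace by which we bound this remainder is of the kind met in the study of Whittle's approximation (Dahlhaus [1]). Limits of Rényi divergences between stationary Gaussian processes are classical (see Takabatake and Yano [10] and the references there), and Lemmas 3.2 and 3.3 rest on one-sided, uniform, finite-sample versions of them. The scheme of prior mass, tests and local counting is that of Ghosal and van der Vaart [2]. Likelihood ratio tests are extended to small cells by the Cauchy–Schwarz inequality, as in Ning, Jeong and Ghosal [6]. The only result we quote without proof is the formula for the autocovariances of fractional noise.

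**Notation:** We write $\mu$ for the uniform probability on $[-\pi,\pi]$. For an even integrable $h$, let $\hat h_j=\int e^{ij\lambda}h\,d\mu$ and $T_n(h)=(\hat h_{r-s})_{1\le r,s\le n}$. We take $p_f$ to be the $N(0,T_n(f))$ density. The covariance matrix in RK is $2\pi T_n(f)$; this amounts to rescaling $X$ and does not affect the posterior. Probability and expectation under $f$ are $P_f$ and $E_f$, and the subscript $o$ stands for $f_o$. The $\ell^2$ and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. Vectors are extended by zeros to sequences, $\theta_{[k]}=(\theta_0,\dots,\theta_k)$, and $\Theta_k(\beta,L)=\Theta(\beta,L)\cap\mathbb R^{k+1}$.

## 2. Main results

Fix $\beta_2>\beta_s>\frac12$, $0<t<\frac12$ and $L\ge L_o>0$. Under the prior, $d$ has a law $\pi_d$ on $[-\frac12+t,\frac12-t]$ and is independent of $(k,\theta)$. Given $k$, the vector $\theta$ has a Lebesgue density $\pi_{\theta|k}$ vanishing outside $\Theta_k(\beta_s,L)$. Put $k_{A,n}=\lfloor A(n/\log n)^{1/(2\beta_s+1)}\rfloor$. As in RK, the law $\pi_k$ of $k$ is of one of two types.

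**Deterministic sieve.** For some $A>0$, $k=k_{A,n}$. We set $\mathcal K_n=\{k_{A,n}\}$, $b=A^{2\beta_s+1}$ and $c_1=0$.

**Random sieve.** For some $c_1,c_2>0$ and all large $k$, $e^{-c_1k\log k}\le\pi_k(k)\le e^{-c_2k\log k}$. We set $\mathcal K_n=\{0,\dots,k_{B,n}\}$ and $b=B^{2\beta_s+1}$, for some $B>0$.

We assume that there is $c_0>0$ such that, for $\beta\in[\beta_s,\beta_2]$ and all large $n$ and $k$ with $k\in\mathcal K_n$,

$$
\pi_{\theta|k}(\theta)\ge e^{-c_0k\log k},\qquad\theta\in\Theta_k(\beta,L_o).\tag{2.1}
$$

This is implied by condition (2.1) of RK. The prior must also charge neighbourhoods of $d_o$. For fixed $c_d,\nu>0$, we consider all $d_o\in[-\frac12+t,\frac12-t]$ such that

$$
\pi_d([d_o-\delta,d_o+\delta])\ge c_d\,\delta^{\nu},\qquad0<\delta<1.\tag{2.2}
$$

**Theorem 2.1.** *Assume (2.1). Let $\epsilon_n(\beta)=(n/\log n)^{-\beta/(2\beta+1)}$ and*

$$
u_0=\max(b,b^{-1})\,(L_o+c_0+c_1+2),\qquad l_0^2=612\,(u_0+3).
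$$

*There is $n_0$ such that the following holds for all $n\ge n_0$, all $\beta\in[\beta_s,\beta_2]$, all $\theta_o\in\Theta(\beta,L_o)$ and all $d_o$ satisfying (2.2).*

- *Under the random sieve prior,*
$$
E_o\,\pi\big(l(f,f_o)\ge l_0^2\epsilon_n^2(\beta)\,\big|\,X\big)\le e^{-n\epsilon_n^2(\beta)}\le n^{-3}.
$$

- *Under the deterministic sieve prior,*
$$
E_o\,\pi\big(l(f,f_o)\ge l_0^2\epsilon_n^2(\beta_s)\,\big|\,X\big)\le e^{-n\epsilon_n^2(\beta_s)}\le n^{-3}.
$$

*In particular, $l_0$ does not depend on $L$, $\beta$, $\beta_2$ or $t$.*

A condition such as (2.2) is implicit in RK, where it enters the lower bound on the prior mass. Without one, $d_o$ could lie outside the support of $\pi_d$. If $\pi_d$ has a density bounded away from zero, as RCL assume, then (2.2) holds on the whole interval, endpoints included.

When RK say that $l_0$ depends only on $L_o$, the constants describing the sieve are regarded as fixed. This cannot be avoided. For the deterministic sieve, let $\theta_o$ have the single nonzero coefficient $\sqrt{L_o}(1+j)^{-\beta_s}$ at $j=k_{A,n}+1$. The frequencies $j$ and $j+1$ alone then give $l(f,f_o)\ge(\frac14+o(1))L_oA^{-2\beta_s}\epsilon_n^2(\beta_s)$ on the support of the prior. Like RK, we treat finite $L$ only.

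## 3. Proof of Theorem 2.1

We first establish three deterministic lemmas, and then apply them to the posterior.

### 3.1. Notation and preliminary results

Both $f_o$ and the support of the prior lie in

$$
\mathcal G=\{f_{d,\theta}:\ |d|\le\tfrac12-t,\ \theta\in\Theta(\beta_s,L)\}.
$$

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on all the fixed quantities of Section 2, including $L$, but not on $n$, on $\beta$ or on particular elements of $\mathcal G$. Throughout, $n$ is large.

We have $\log f_{d,\theta}=d\psi+w_\theta$, where

$$
\psi(\lambda)=-2\log|1-e^{i\lambda}|=\sum_{j\ge0}\eta_j\cos(j\lambda),\qquad\eta_0=0,\quad\eta_j=2/j\ \ (j\ge1).
$$

In particular $\int\psi\,d\mu=0$, and $l$ is bounded on $\mathcal G\times\mathcal G$. By Cauchy–Schwarz and the inequalities $2|\lambda|/\pi\le|1-e^{i\lambda}|\le|\lambda|$, every $f=f_{d,\theta}\in\mathcal G$ satisfies

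$$
\|\theta\|_1\le C,\qquad\sum_{j>k}|\theta_j|\le C(k+1)^{\frac12-\beta_s},\qquad\max(f,1/f)(\lambda)\le C|\lambda|^{2t-1}.\tag{3.1}
$$

The first two bounds show that the closed set $\Theta(\beta_s,L)$ is compact in $\ell^1$.

Gaussian integration and the linearity of $T_n$ give

$$
\rho(f,g):=\int\sqrt{p_fp_g}=\frac{\{\det T_n(f)\,\det T_n(g)\}^{1/4}}{\{\det T_n((f+g)/2)\}^{1/2}}\tag{3.2}
$$

and, when $T_n(2g-f)$ is positive definite,

$$
\chi(f,g):=\int\frac{p_f^2}{p_g}=\frac{\det T_n(g)}{\{\det T_n(f)\,\det T_n(2g-f)\}^{1/2}}.\tag{3.3}
$$

For $x\in\mathbb R^n$ put $\xi_x(\lambda)=\sum_{r=1}^nx_re^{ir\lambda}$, so that $x'T_n(h)x=\int|\xi_x|^2h\,d\mu$.

**Lemma 3.1.** *Let $f$ be even and a.e. positive, with $f$ and $\log f$ integrable. Then*

$$
\Delta_n(f):=\log\det T_n(f)-n\int\log f\,d\mu\ \ge\ 0 .
$$

*If $f\in\mathcal G$, then also $\Delta_n(f)\le C\log n$.*

*Proof.* Let $x$ run through an orthonormal basis of eigenvectors of $T_n(f)$. Each $|\xi_x|^2d\mu$ is a probability measure, and $\sum_x|\xi_x|^2\equiv n$. By Jensen's inequality,

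$$
\log\det T_n(f)=\sum_x\log\int|\xi_x|^2f\,d\mu\ \ge\ \sum_x\int|\xi_x|^2\log f\,d\mu=n\int\log f\,d\mu .
$$

Now let $f=f_{d,\theta}\in\mathcal G$. Apply the first part to $1/f$, and apply $\log y\le y-1$ to the eigenvalues of $T_n(f)T_n(1/f)$, which are positive. This gives

$$
\Delta_n(f)\le\Delta_n(f)+\Delta_n(1/f)=\log\det[T_n(f)T_n(1/f)]\le S_n(\log f),
$$

where $S_n(u)=\operatorname{tr}[T_n(e^u)T_n(e^{-u})]-n$.

Let $F_n(\lambda)=|\sum_{r=1}^ne^{ir\lambda}|^2$, so that $\int F_n\,d\mu=n$. Expanding the trace, we have for even integrable $g,h$

$$
\operatorname{tr}[T_n(g)T_n(h)]=\sum_{|j|<n}(n-|j|)\hat g_j\hat h_j=\iint F_n(\lambda-\omega)g(\lambda)h(\omega)\,d\mu(\lambda)d\mu(\omega).\tag{3.4}
$$

Symmetrizing in $(\lambda,\omega)$,

$$
S_n(u)=\iint F_n(\lambda-\omega)\big[\cosh(u(\lambda)-u(\omega))-1\big]\,d\mu(\lambda)d\mu(\omega).
$$

Put $a=(\frac12-t)/(1-t)\in(0,\frac12)$. Since $\cosh y-1$ is convex, nonnegative and increasing in $|y|$, we can separate the long and the short memory:

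$$
S_n(d\psi+w_\theta)\le(1-t)S_n\Big(\frac{d\psi}{1-t}\Big)+tS_n\Big(\frac{w_\theta}t\Big)\le S_n(a\psi)+S_n(w_\theta/t).
$$

For the second term, $|w_\theta|\le C$ and $\cosh y-1\le Cy^2$ on bounded sets. Hence, by (3.4) and Parseval's identity,

$$
S_n(w_\theta/t)\le C\iint F_n(\lambda-\omega)(w_\theta(\lambda)-w_\theta(\omega))^2\,d\mu(\lambda)d\mu(\omega)=C\sum_{j\ge1}\min(j,n)\theta_j^2\le CL .
$$

The first term involves only the fixed functions $g=e^{a\psi}$ and $h=e^{-a\psi}$. For $0<|\alpha|<\frac12$ and $j\ge0$, the $j$-th Fourier coefficient of $e^{\alpha\psi}$ is the autocovariance of fractional noise (Hosking [4]),

$$
\frac{\Gamma(1-2\alpha)\,\Gamma(j+\alpha)}{\Gamma(\alpha)\,\Gamma(1-\alpha)\,\Gamma(j+1-\alpha)}=O(j^{2\alpha-1}).
$$

Thus $|\hat g_j\hat h_j|\le Cj^{-2}$ for $j\ne0$. Moreover the Fourier series of $h$ converges absolutely, so $\sum_j\hat g_j\hat h_j=\int gh\,d\mu=1$. By (3.4),

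$$
S_n(a\psi)=-\sum_{j\in\mathbb Z}\min(|j|,n)\,\hat g_j\hat h_j\le C\sum_{j\ge1}\frac{\min(j,n)}{j^2}\le C\log n.\qquad\square
$$

The next lemma is the reason why $l_0$ is free of $L$: the radius affects only $C$ and $\kappa$.

**Lemma 3.2.** *There is $\kappa>0$, independent of $n$, such that for all $f,g\in\mathcal G$,*

$$
\rho(f,g)\le n^C\exp\Big\{-\frac n{306}\min\big(l(f,g),\kappa\big)\Big\}.
$$

*Proof.* Write $v=\log(f/g)=\delta\psi+w_\tau$, where $(\delta,\tau)$ is the difference of the parameters, and put $H=\int\min(v^2,1)\,d\mu$. We have $(f+g)/(2\sqrt{fg})=\cosh(v/2)$. Also $\log\cosh(v/2)\ge\min(v^2,1)/9$, by monotonicity in $|v|$ and the inequality $\log\cosh y\ge y^2/2-y^4/12$. So (3.2) and Lemma 3.1 give

$$
\log\rho(f,g)\le C\log n-\frac n2\int\log\cosh(v/2)\,d\mu\le C\log n-\frac{nH}{18}.
$$

It remains to prove that $17H\ge\min(\int v^2d\mu,\kappa)$.

The differences $(\delta,\tau)$ with $3|\delta|+\|\tau\|_1\ge1$ form a compact subset of $\mathbb R\times\ell^1$. On this set $H$ is continuous, by dominated convergence. It does not vanish there, because $\psi$ is unbounded and $w_\tau$ is bounded, so that $v=0$ forces $(\delta,\tau)=0$. Hence $17H\ge\kappa$ on this set, for some $\kappa>0$.

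Suppose now that $3|\delta|+\|\tau\|_1<1$, and let $Y=2|\delta|\log(\pi/|\lambda|)$. Since $|\psi-2\log(\pi/|\lambda|)|\le2\log\pi<3$, we have $\big||v|-Y\big|\le1$.

On $\{Y\le2\}$ this gives $|v|\le3$, and so $v^2\le9\min(v^2,1)$. On $\{Y>2\}$ it gives $\min(v^2,1)=1$. Under $\mu$, the variable $Y$ is either zero or exponential with mean $2|\delta|\le1$. By the lack of memory of the exponential law,

$$
\int_{Y>2}v^2\,d\mu\le\int_{Y>2}(Y+1)^2\,d\mu=\mu(Y>2)\int(Y+3)^2\,d\mu\le17\,\mu(Y>2).
$$

Adding the two regions, $\int v^2d\mu\le17H$. $\square$

**Lemma 3.3.** *Let $f=f_{d,\theta}$ and $g=f_{d',\theta'}$ belong to $\mathcal G$, with $|d-d'|\le n^{-3}$ and $\|\theta-\theta'\|_1\le\frac14$. Then*

$$
\chi(f,g)\le n^C\exp\{n\|\theta-\theta'\|^2\}.
$$

*Proof.* Let $h=w_{\theta-\theta'}$, $\tilde f=f_{d',\theta}=ge^h$ and $q=2g-\tilde f$. As $|h|\le\frac14$, we have $|e^h-1|\le\frac43|h|\le\frac13$, and so $\frac23g\le q\le\frac43g$.

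We first replace $2g-f$ by $q$ in (3.3). Since $|x_r|\le\int|\xi_x|\,d\mu$ for each $r$, Cauchy–Schwarz and (3.1) give

$$
\sup|\xi_x|^2\le n^2\int q^{-1}d\mu\int|\xi_x|^2q\,d\mu\le Cn^2\,x'T_n(q)x .
$$

Again by (3.1), $\int|f-\tilde f|\,d\mu\le|d-d'|\int|\psi|\max(f,\tilde f)\,d\mu\le Cn^{-3}$. Therefore $|x'T_n(f-\tilde f)x|\le(C/n)\,x'T_n(q)x$, and

$$
T_n(2g-f)=T_n(q)-T_n(f-\tilde f)\ge(1-C/n)\,T_n(q).
$$

Thus $T_n(2g-f)$ is positive definite, with determinant at least $c\det T_n(q)$.

Now apply Lemma 3.1 in (3.3). As $\int\log f\,d\mu=\int\log\tilde f\,d\mu$ and $\tilde fq/g^2=1-(e^h-1)^2$, we obtain

$$
\log\chi(f,g)\le C\log n-\frac n2\int\log\{1-(e^h-1)^2\}\,d\mu\le C\log n+n\int h^2d\mu .
$$

The last step uses $-\log(1-y^2)\le\frac98y^2$ for $|y|\le\frac13$. Finally, $\int h^2d\mu\le\|\theta-\theta'\|^2$. $\square$

### 3.2. Proof of Theorem 2.1

For the deterministic sieve we may take $\beta=\beta_s$, because the Sobolev balls are nested. The two priors can then be treated together. Write $\epsilon_n=\epsilon_n(\beta)$ and

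$$
s_n=n\epsilon_n^2=(n/\log n)^{1/(2\beta+1)}\log n .
$$

Then $n^{1/(2\beta_2+1)}\le s_n\le n^{1/(2\beta_s+1)}\log n$, so $\log n=o(s_n)$ and $s_n=o(\sqrt n)$. These estimates, and all those below, are uniform in $\beta$, $\theta_o$ and $d_o$. Put

$$
W=\{f\in\mathcal G:l(f,f_o)\ge l_0^2\epsilon_n^2\},\qquad N_n=\int_W\frac{p_f}{p_o}(X)\,d\pi(f),\qquad D_n=\int\frac{p_f}{p_o}(X)\,d\pi(f).
$$

Since $\pi(W|X)=N_n/D_n\le1$, every test $\phi$ satisfies $\pi(W|X)\le\phi+\{(1-\phi)N_n/D_n\}^{1/2}$. By Cauchy–Schwarz and Fubini,

$$
E_o\pi(W|X)\le E_o\phi+\Big\{E_o[D_n^{-1}]\int_WE_f(1-\phi)\,d\pi(f)\Big\}^{1/2}.\tag{3.5}
$$

We bound $E_o[D_n^{-1}]$, and then construct $\phi$.

**The denominator.** Let $k=\lfloor(bn/\log n)^{1/(2\beta+1)}\rfloor$ and $M=\max(b,b^{-1})$. Then $k\in\mathcal K_n$, $k\to\infty$, and

$$
k\log n\le Ms_n,\qquad n\sum_{j>k}\theta_{o,j}^2\le nL_o(k+1)^{-2\beta}\le ML_os_n.\tag{3.6}
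$$

Let $U$ be the set of parameters of order $k$ such that $|d|\le\frac12-t$, $|d-d_o|\le n^{-3}$ and

$$
\theta=(1-n^{-1})\theta_{o[k]}+n^{-1}\zeta\quad\text{for some }\zeta\in[0,n^{-1}]^{k+1}.
$$

Each such $\zeta$ lies in $\Theta_k(\beta,L_o)$, because $(k+1)^{2\beta+1}n^{-2}\to0$. By convexity, so does $\theta$. Hence (2.1), (2.2) and (3.6) give

$$
\pi(U)\ge c_dn^{-3\nu}\,e^{-(c_0+c_1)k\log k}\,n^{-2(k+1)}\ge\exp\{-M(c_0+c_1+2)s_n-o(s_n)\}.
$$

On $U$ we have $\|\theta-\theta_{o[k]}\|_1\le C/n$. So $\|\theta-\theta_o\|_1\le\frac14$ by (3.1), and $n\|\theta-\theta_o\|^2\le ML_os_n+o(1)$ by (3.6). Lemma 3.3 yields

$$
E_o[p_o(X)/p_f(X)]=\chi(f_o,f)\le\exp\{ML_os_n+o(s_n)\}\quad\text{on }U.
$$

Restricting the integral $D_n$ to $U$ and applying Jensen's inequality, we find

$$
E_o[D_n^{-1}]\le\frac1{\pi(U)^2}\int_U\chi(f_o,f)\,d\pi(f)\le e^{u_0s_n+o(s_n)}.\tag{3.7}
$$

**The test.** Let $K=\lfloor s_n/\sqrt{\log n}\rfloor$, so that $K=o(s_n)$ and $K\log K/s_n\to\infty$. Let $W_K$ be the set of $f_{d,\theta}\in W$ with $\theta_j=0$ for $j>K$. For the random sieve,

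$$
\pi(W\setminus W_K)\le Ce^{-c_2K\log K}\le e^{-(u_0+3)s_n}.\tag{3.8}
$$

For the deterministic sieve the left side is zero, since $k_{A,n}\le As_n/\log n\le K$.

Divide $[-\frac12,\frac12)$ into $n^3$ intervals $I$ of equal length, and partition the values of $(d,\theta_{[K]})$ into the cells

$$
Q=I\times\prod_{j=0}^K\Big[\frac{z_j}{\sqrt n},\frac{z_j+1}{\sqrt n}\Big),\qquad z\in\mathbb Z^{K+1}.
$$

In each of the finitely many cells meeting $W_K$, choose an element $g_Q$ of $W_K$. Set

$$
\phi_Q=1\{p_{g_Q}(X)>p_o(X)\},\qquad\phi=\max_Q\phi_Q .
$$

Both $E_o\phi_Q$ and $E_{g_Q}(1-\phi_Q)$ are at most $\int\min(p_o,p_{g_Q})\le\rho(f_o,g_Q)$.

For large $n$ we have $l_0^2\epsilon_n^2\le\kappa$, so $\min(l(g_Q,f_o),\kappa)\ge l_0^2\epsilon_n^2$. This minimum is also at least $c\,l(g_Q,f_o)$, since $l$ is bounded. As $l_0^2/306=2(u_0+3)$, Lemma 3.2 gives the two bounds

$$
\rho(f_o,g_Q)\le n^Ce^{-2(u_0+3)s_n},\qquad\rho(f_o,g_Q)\le n^Ce^{-cn\,l(g_Q,f_o)}.\tag{3.9}
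$$

Consider first the error of the second kind. Let $f\in W_K$ lie in the cell $Q$. The coefficient vectors of $f$ and $g_Q$ differ by at most $(K+1)/\sqrt n\le\frac14$ in $\ell^1$, and by at most $\sqrt{(K+1)/n}$ in $\ell^2$. Lemma 3.3 gives $\chi(f,g_Q)\le n^Ce^{K+1}=e^{o(s_n)}$. By Cauchy–Schwarz and the first bound in (3.9),

$$
E_f(1-\phi)\le\{\chi(f,g_Q)\,E_{g_Q}(1-\phi_Q)\}^{1/2}\le e^{-(u_0+3)s_n+o(s_n)}.\tag{3.10}
$$

For the error of the first kind, let $d_I$ be the left endpoint of $I$ and put $m_{I,j}=\sqrt n\{\theta_{o,j}-(d_I-d_o)\eta_j\}$. If $g_Q=f_{d,\theta}$, Parseval's identity shows that

$$
n\,l(g_Q,f_o)\ge\frac n2\sum_{j=0}^K\{\theta_j-\theta_{o,j}+(d-d_o)\eta_j\}^2\ge\frac12\sum_{j=0}^K\big(|z_j-m_{I,j}|-2\big)_+^2 ,
$$

because $|\sqrt n\,\theta_j-z_j|\le1$ and $\sqrt n\,|d-d_I|\eta_j\le1$. Take the geometric mean of the two bounds in (3.9), and sum over $I$ and over each coordinate of $z$:

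$$
\begin{aligned}
E_o\phi\le\sum_Q\rho(f_o,g_Q)&\le n^Ce^{-(u_0+3)s_n}\Big(\sup_{m\in\mathbb R}\sum_{r\in\mathbb Z}e^{-c(|r-m|-2)_+^2}\Big)^{K+1}\\
&\le n^CC^{K+1}e^{-(u_0+3)s_n}=e^{-(u_0+3)s_n+o(s_n)}.
\end{aligned}\tag{3.11}
$$

Inserting (3.7), (3.8), (3.10) and (3.11) in (3.5), we conclude that

$$
E_o\pi(W|X)\le e^{-(u_0+3)s_n+o(s_n)}+e^{-\frac32s_n+o(s_n)}\le e^{-s_n}\le n^{-3}
$$

for all $n\ge n_0$, where $n_0$ does not depend on $\beta$, $\theta_o$ or $d_o$. $\square$
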